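# A Short Convergence Proof for an Iterative Reweighted Method in $\ell_1-\ell_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiu, Kong, Li and Qi studied an iterative reweighted $\ell_1$ method for minimizing $\|Ax-b\|_1+\lambda\|x\|_p^p$ with $0<p<1$, in which the subproblems are solved exactly and the parameter $\epsilon$ is fixed below an explicit threshold. Their main theorem states that every accumulation point is a generalized first-order stationary point whose nonzero entries obey a lower bound. We prove this theorem, under the same assumptions, from one descent inequality and the pigeonhole principle. The proof uses no smoothed objective and takes no limit. It also gives more: the iterates are eventually constant, whichever subproblem solutions are selected. A separate short argument recovers the stationarity theorems for the other reweighted $\ell_1$ and $\ell_2$ methods of the same paper.

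**Keywords:** $\ell_1-\ell_p$ minimization, iterative reweighted $\ell_1$ method, generalized first-order stationary point, sign pattern, finite convergence

## 1 Introduction

Sparse solutions of linear systems are commonly sought by penalizing the $\ell_1$ norm [2, 5], or the nonconvex function $\|x\|_p^p=\sum_i|x_i|^p$ with $0<p<1$. When the data contain outliers, it is natural to measure the residual in the $\ell_1$ norm. This leads to the $\ell_1-\ell_p$ minimization problem

$$\min_{x\in\mathbb R^n}\ F(x):=\|Ax-b\|_1+\lambda\|x\|_p^p, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$.

The theory was first developed for smooth losses. For least squares, Chen et al. [3] bounded the nonzero entries of local minimizers from below, and Chen and Zhou [4] analyzed a reweighted $\ell_1$ method. Lu [8] introduced a Lipschitz approximation of $\|x\|_p^p$ whose parameter $\epsilon$ can be kept fixed. Xiu et al. [13] carried Lu's results over to (1). Their main result [13, Theorem 4.1] says that, for $\epsilon$ below a threshold, the accumulation points of the resulting method are stationary for (1) and satisfy a lower bound.

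The proof in [13] has four stages. It builds a smoothed objective and uses its Clarke subdifferential. It passes to the limit in an alternating minimization. It transfers stationarity from the smoothed problem to (1). Finally, it applies a lower bound theorem. The shortest earlier route known to us streamlines the second stage by the majorization argument of Razaviyayn et al. [10, Theorem 1]. That route still needs the smoothed objective, the passage to the limit and the transfer back to (1).

In this paper we remove all three. Under the threshold condition, every step that moves the iterate strictly decreases $F$ itself. Moreover, whether a point solves a given subproblem depends only on the signs of the entries of $Ax-b$ and $x$. Some sign pattern occurs infinitely often, and this forces the iterates to stop moving. Stationarity and the lower bound are then read off from the optimality condition of a single subproblem.

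Several ingredients come from earlier work. Bounding a concave penalty by its tangent is standard; see Zou and Li [14]. The fact that a large weight forces a zero entry was used for smooth losses by Wang et al. [12, Theorem 2.4]. Liu et al. [7] handle the unsmoothed penalty by imposing shrinking supports as constraints. Closest in spirit is the finite termination of successive linearization on polyhedra, due to Mangasarian [9] and applied to sparse problems in [1, 6]. That argument selects vertex solutions of the linear subproblems, whereas [13] allows arbitrary solutions. Counting sign patterns instead of vertices lets us cover every selection.

Section 2 fixes the notation and describes the solutions of the subproblem. Section 3 proves the main theorem. Section 4, which is independent of that proof, treats the remaining methods of [13]. Section 5 contains closing remarks.

## 2 Preliminary

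### 2.1 Notation

Let $f(x)=\|Ax-b\|_1$, and let $A_i$ be the $i$th column of $A$. Put $\operatorname{sgn}(t)=\{t/|t|\}$ for $t\ne0$ and $\operatorname{sgn}(0)=[-1,1]$. For a vector, $\operatorname{sgn}$ is the product of these sets over its entries. The *sign pattern* of $y\in\mathbb R^n$ is the pair $(\operatorname{sgn}(Ay-b),\operatorname{sgn}(y))$. There are at most $3^{m+n}$ sign patterns.

**Definition 2.1** *A vector $x^*$ is a generalized first-order stationary point of (1) if there is $u\in\operatorname{sgn}(Ax^*-b)$ such that*

$$x_i^*A_i^Tu+\lambda p|x_i^*|^p=0,\qquad i=1,\dots,n. \tag{2}$$

This implies the condition in [13, Definition 2.1], where the subgradient may depend on $i$. Note that (2) holds trivially at indices with $x_i^*=0$.

We quote only one result, the textbook optimality condition given by the sum and chain rules for convex subdifferentials [11, Theorems 23.8 and 23.9]. For a convex function $h:\mathbb R^n\to\mathbb R$,

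$$y\text{ minimizes }f+h\iff -A^Tu\in\partial h(y)\ \text{ for some }u\in\operatorname{sgn}(Ay-b). \tag{3}$$

### 2.2 Solutions of the weighted subproblem

Given $\epsilon>0$, set

$$\tau=\Big(\frac{\epsilon}{\lambda n}\Big)^{1/p},\qquad L_i=\Big(\frac{\lambda p}{\|A_i\|_1}\Big)^{\frac1{1-p}},$$

with $L_i=+\infty$ if $A_i=0$. The threshold condition [13, (10)] requires $\epsilon<\lambda n\,(\|A_i\|_1/(\lambda p))^{p/(p-1)}$ for each column. Equivalently,

$$\tau<L_i,\qquad i=1,\dots,n. \tag{4}$$

For $z\in\mathbb R^n$, define

$$w_i(z)=\lambda p\max\{|z_i|,\tau\}^{p-1},\qquad Q_z(x)=f(x)+\sum_{i=1}^n w_i(z)|x_i|.$$

Let $S(z)$ be the set of minimizers of $Q_z$. It is nonempty because $Q_z$ is continuous and coercive. By (3), $y\in S(z)$ if and only if some $u\in\operatorname{sgn}(Ay-b)$ satisfies

$$-A_i^Tu\in w_i(z)\operatorname{sgn}(y_i),\qquad i=1,\dots,n. \tag{5}$$

**Lemma 2.2** *Assume (4), and let $y\in S(z)$.*

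(i) *Every vector with the same sign pattern as $y$ belongs to $S(z)$.*

(ii) *If $y_i\neq0$, then $|z_i|\ge L_i>\tau$.*

**Proof** Condition (5) involves $y$ only through its sign pattern, which gives (i). If $y_i\ne0$, then (5) yields $w_i(z)=|A_i^Tu|\le\|A_i\|_1$, that is, $\max\{|z_i|,\tau\}\ge L_i$. Since $\tau<L_i$, (ii) follows. □

## 3 The iterative reweighted $\ell_1$ method with fixed $\epsilon$

The weights in [13, Algorithm 4] are $\lambda p\min\{(\epsilon/(\lambda n))^{(p-1)/p},\,|x_i^k|^{p-1}\}$, which equal $w_i(x^k)$. That method therefore reads as follows.

> **Algorithm 1: The reweighted $\ell_1$ method for (1) with fixed $\epsilon$**
>
> Take any $x^0\in\mathbb R^n$ and any $\epsilon>0$ satisfying (4).
>
> For $k=0,1,2,\dots$, select any $x^{k+1}\in S(x^k)$.

We first show that the method is a strict descent method for the original objective.

**Lemma 3.1** *Assume (4). If $y\in S(z)$ and $y\ne z$, then $F(y)<F(z)$.*

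**Proof** We claim that, for each $i$,

$$\lambda|y_i|^p-\lambda|z_i|^p\le w_i(z)\,(|y_i|-|z_i|), \tag{6}$$

with equality only if $|y_i|=|z_i|$. If $|z_i|>\tau$, this is the tangent inequality for the strictly concave function $t^p$. If $|z_i|\le\tau$, then $y_i=0$ by Lemma 2.2(ii). In that case (6) reads $|z_i|^p\ge p\tau^{p-1}|z_i|$, which holds, and is strict for $z_i\neq0$, because $0<p<1$.

Summing (6) and adding $f(y)-f(z)$ gives

$$F(y)-F(z)\le Q_z(y)-Q_z(z)\le0 .$$

Suppose that $F(y)=F(z)$. Then $Q_z(y)=Q_z(z)$ and $|y_i|=|z_i|$ for all $i$. As $y\ne z$, we have $y_i=-z_i\ne0$ for some $i$. By convexity of $f$ and the cancellation in this entry, $Q_z(\tfrac{y+z}{2})<Q_z(y)$. This contradicts $y\in S(z)$. □

The next theorem contains [13, Theorem 4.1], since an eventually constant sequence has its final value as its only accumulation point.

**Theorem 3.2** *Assume (4), and let $\{x^k\}$ be generated by Algorithm 1. Then there are an index $j$ and a vector $x^*$ such that $x^k=x^*$ for all $k\ge j$. The vector $x^*$ is a generalized first-order stationary point of (1), and*

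$$|x_i^*|\ge\Big(\frac{\lambda p}{\|A_i\|_1}\Big)^{\frac1{1-p}}\qquad\text{whenever }x_i^*\ne0. \tag{7}$$

**Proof** Some sign pattern is shared by $x^k$ for infinitely many $k$. Let $x^*=x^j$ be one such iterate. Whenever $x^{l+1}$ has this pattern, Lemma 2.2(i) gives $x^*\in S(x^l)$, so $F(x^*)\le F(x^l)$ by Lemma 3.1. This happens for arbitrarily large $l$, while $F(x^k)$ is non-increasing by the same lemma. Hence $F(x^k)=F(x^*)$ for all $k\ge j$. The descent in Lemma 3.1 is strict, so $x^k=x^*$ for all $k\ge j$.

In particular, $x^*\in S(x^*)$. Take $u$ as in (5) with $y=z=x^*$. If $x_i^*\neq0$, Lemma 2.2(ii) gives $|x_i^*|\ge L_i>\tau$. This proves (7) and shows that $w_i(x^*)=\lambda p|x_i^*|^{p-1}$. Multiplying (5) by $x_i^*$ now gives (2). □

**Remark 3.3** Non-vertex solutions do occur. Take $m=n=1$, $A=1$, $b=2$, $\lambda=1$, $p=1/2$ and $\epsilon<1/2$. Then $S(1/4)=[0,2]$. A sequence started at $1/4$ may stay there forever, with equality in (7). It may also stay for any number of steps and then leave, so the index $j$ cannot be bounded in terms of the data and $x^0$ alone.

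## 4 The iterative reweighted $\ell_\alpha$ methods

For completeness, we also prove the other convergence theorems of [13]. They concern $\alpha\in\{1,2\}$ and a sequence $\{\epsilon^k\}$ of positive vectors, with weights

$$s_i^k=(|x_i^k|^\alpha+\epsilon_i^k)^{\frac p\alpha-1}.$$

Here we claim only stationarity of accumulation points.

> **Algorithm 2: The reweighted $\ell_\alpha$ method**
>
> Take any $x^0\in\mathbb R^n$. For $k=0,1,2,\dots$, select any minimizer $x^{k+1}$ of
> $$R_k(x)=f(x)+\frac{\lambda p}{\alpha}\sum_{i=1}^n s_i^k|x_i|^\alpha .$$

We follow the majorization argument of [8, 10], but compare $x^{k+1}$ with a translate $x^k+d$ instead of a fixed point. Weights that might become unbounded then cancel, and one proof covers both constant and vanishing $\epsilon^k$.

**Theorem 4.1** *Let $\{\epsilon^k\}$ be componentwise non-increasing with limit $\bar\epsilon\ge0$. Let $x^*$ be an accumulation point of a sequence generated by Algorithm 2, and let $T$ be its support. Then some $u\in\operatorname{sgn}(Ax^*-b)$ satisfies*

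$$x_i^*A_i^Tu+\lambda p\,(|x_i^*|^\alpha+\bar\epsilon_i)^{\frac p\alpha-1}|x_i^*|^\alpha=0,\qquad i\in T. \tag{8}$$

**Proof** We may assume $T\neq\emptyset$. Put $E_k=f(x^k)+\lambda\sum_i(|x_i^k|^\alpha+\epsilon_i^k)^{p/\alpha}\ge0$. The function $t^{p/\alpha}$ is increasing and concave, and $\epsilon^{k+1}\le\epsilon^k$. Hence, for every $d\in\mathbb R^n$,

$$E_{k+1}-E_k\le R_k(x^{k+1})-R_k(x^k)\le R_k(x^k+d)-R_k(x^k).$$

The choice $d=0$ shows that $E_k$ is non-increasing, so the left side tends to zero.

Now let $d$ vanish outside $T$. The right side then involves only the weights with $i\in T$. Along a subsequence with $x^k\to x^*$, these converge to the finite numbers $s_i^*=(|x_i^*|^\alpha+\bar\epsilon_i)^{p/\alpha-1}$. In the limit we find that $x^*$ minimizes

$$f(x)+\frac{\lambda p}{\alpha}\sum_{i\in T}s_i^*|x_i|^\alpha$$

among vectors vanishing outside $T$. Apply (3) to the variables indexed by $T$, and multiply the $i$th equation by $x_i^*$. This gives (8). □

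For constant $\epsilon^k$, this is [13, Theorem 3.2]. For $\bar\epsilon=0$, (8) becomes (2), and we obtain [13, Theorem 3.5].

The remaining result, [13, Theorem 3.4], concerns approximately stationary points. Its proof is already a direct passage to the limit, which we include.

**Proposition 4.2** *Let $\epsilon^k\to0$ and $\delta_k\to0$. Suppose that $x^k\in\mathbb R^n$ and $u^k\in\operatorname{sgn}(Ax^k-b)$ satisfy*

$$\big|x_i^kA_i^Tu^k+\lambda p\,s_i^k|x_i^k|^\alpha\big|\le\delta_k\qquad\text{for all }i\text{ and }k.$$

*Then every accumulation point $x^*$ of $\{x^k\}$ is a generalized first-order stationary point of (1).*

**Proof** Pass to a subsequence along which $x^k\to x^*$ and $u^k\to u\in[-1,1]^m$. If an entry of $Ax^*-b$ is nonzero, the same entry of $Ax^k-b$ eventually has the same sign. Thus $u\in\operatorname{sgn}(Ax^*-b)$. For each $i$ with $x_i^*\ne0$, the assumed inequality gives (2) in the limit. □

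## 5 Concluding remarks

For exact subproblem solutions and $\epsilon$ below the threshold (4), the main theorem of [13] follows from two facts: each move strictly decreases $F$, and there are finitely many sign patterns. The same facts show that the iterates are eventually constant. The counting step relies on the loss being piecewise linear, so it does not replace the limit arguments of [8, 12] for smooth losses.

## References

[1] P. Bradley, O. Mangasarian and J. Rosen. Parsimonious least norm approximation. *Comput. Optim. Appl.*, 11: 5-21, (1998).

[2] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12): 4203-4215, (2005).

[3] X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 32: 2832-2852, (2010).

[4] X. Chen and W. Zhou. Convergence of the reweighted $\ell_1$ minimization algorithm for $\ell_2$-$\ell_p$ minimization. *Comput. Optim. Appl.*, 59: 47-61, (2014).

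[5] D. Donoho. Compressed sensing. *IEEE Trans. Inform. Theory*, 52(4): 1289-1306, (2006).

[6] G. Fung and O. Mangasarian. Equivalence of minimal $\ell_0$ and $\ell_p$ norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J. Optim. Theory Appl.*, 151: 1-10, (2011).

[7] Z. Liu, Y. Zhao and C. Wu. An iterative support shrinking algorithm for $\ell_p$-$\ell_q$ minimization. arXiv:1801.09867, (2018).

[8] Z. Lu. Iterative reweighted minimization methods for $\ell_p$ regularized unconstrained nonlinear programming. *Math. Program.*, 147: 277-307, (2014).

[9] O. Mangasarian. Solution of general linear complementarity problems via nondifferentiable concave minimization. *Acta Math. Vietnam.*, 22: 199-205, (1997).

[10] M. Razaviyayn, M. Hong and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.*, 23(2): 1126-1153, (2013).

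[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, (1970).

[12] H. Wang, H. Zeng and J. Wang. Relating $\ell_p$ regularization and reweighted $\ell_1$ regularization. arXiv:1912.00723, (2019).

[13] X. Xiu, L. Kong, Y. Li and H. Qi. Iterative reweighted methods for $\ell_1-\ell_p$ minimization. *Comput. Optim. Appl.*, 70: 201-219, (2018).

[14] H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.*, 36(4): 1509-1533, (2008).
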